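\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Lind}{\mathcal{L}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Commutation Relations and Physical Realizability of\\
Bilinear Quantum Systems over Semisimple Lie Algebras}
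\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state space model can serve as a coherent controller only if it is generated by a Hamiltonian and coupling operators. For bilinear quantum stochastic differential equations, conditions for this physical realizability, and for the preservation of commutation relations, are known when the variables are the Pauli matrices or a complete set of generalized Gell-Mann matrices. They rely on products of variables being affine in the variables, which fails for higher spins and for the one-particle variables of a multi-particle system. This paper treats observables spanning any real semisimple Lie algebra, in any representation, for time-invariant equations with finitely many boson fields and no scattering terms. It is shown that the commutation relations are preserved if and only if the coefficients come from a Hamiltonian and coupling operators that are linear in the variables, and all such equations are determined explicitly. In particular, a simple algebra admits noncommuting noise only if it is $su(n)$ acting on copies of one $n$-level system, possibly with a null summand. The classification is then extended to systems that also contain harmonic oscillators.
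\end{abstract}

\section{Introduction}

In coherent feedback the controller is itself a quantum device, so a model produced by a design procedure has to be tested against the laws of quantum mechanics. Two tests are in use for a quantum stochastic differential equation (QSDE). One asks whether the commutation relations of the variables persist in time. The other, \emph{physical realizability}, asks whether the coefficients arise from a Hamiltonian and coupling operators. For linear oscillator models both were settled in \cite{JNP}. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James \cite{two} characterized the bilinear QSDEs with one field that preserve the commutation relations of the Pauli matrices, and showed that realizable systems are among them. They later treated $n$-level systems with several fields, imposing both the commutation and the anticommutation relations of the Gell-Mann matrices \cite{nACC,nSIAM}, as well as cascades of a two-level system and a linear system \cite{mixed}. The $n$-level conditions remain the basis of recent structural work \cite{GZP}.

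In these finite-level results the variables and the identity span all operators on the system. Consequently, the It\^o correction to a commutator is again affine in the variables. This is no longer so for a spin larger than $1/2$, or for the one-particle variables of several spins; multi-particle spin systems were proposed as future work in \cite{two}. The correction then contains anticommutators that an affine drift may be unable to cancel, and the answer depends on the representation as well as on the structure constants.

The main result of this paper, Theorem~\ref{th:main}, solves the problem for every real semisimple Lie algebra of observables. The representation may be reducible or infinite dimensional. The equation is time-invariant, has finitely many fields and, as in \cite{two,nSIAM}, has no scattering terms. Preservation of the commutation relations is shown to be equivalent to physical realizability, and both are reduced to explicit matrix conditions. As in \cite{JNP,two}, realizability is a statement about coefficients. It yields a unitary evolution for finite-level systems, while the existence of a unitary propagator for unbounded variables is not addressed.

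The essential step is Lemma~\ref{le:class}, which determines exactly which commutators the driving noises may have. Related questions, on the closure of moment equations, have been studied for quadratic bosonic and fermionic models \cite{Zun,BZ} and for spin-$1/2$ lattices \cite{Cas}. Several tools are borrowed. Reading the It\^o conditions as cohomological equations comes from the theory of quantum diffusions \cite{Hud,Eva}, and subtracting a particular drift to leave a derivation is done for $su(n)$ in \cite{nACC}.

Section~II describes the class of systems. Section~III develops the algebra and classifies the noise. Section~IV gives the realizability conditions. Section~V proves their equivalence with preservation of the commutation relations, and treats outputs, spin systems and added oscillators. Section~VI concludes.

\section{Open Quantum Systems with Semisimple Variables}

Let $\D\ne0$ be a dense subspace of the Hilbert space of the system. An \emph{observable} is a symmetric operator mapping $\D$ into itself. The complex combinations of observables form an algebra $\A$ with involution $\dagger$. Write
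\[
\br{u,v}=\ad_u v=-\ii(uv-vu),\qquad u\circ v=\tfrac12(uv+vu).
\]
The system variables $x=(x_1,\dots,x_s)^T$ are linearly independent observables such that
\begin{equation}\label{eq:ccr}
[x_i,x_j]=\ii\sum_k f_{ijk}x_k,\qquad f_{ijk}\in\R .
\end{equation}
Their real span $\g$ is a Lie algebra under $\br{\cdot,\cdot}$, and \emph{$\g$ is assumed to be semisimple}. Put $V=\R I\oplus\g$. The system is \emph{finite-level} if $\dim\D<\infty$.

The environment consists of $m$ boson fields $W_k$, with quadratures $\bar W_{2k-1}=W_k+W_k^\dagger$ and $\bar W_{2k}=\ii(W_k^\dagger-W_k)$. Their It\^o table is
\[
d\bar W_a\,d\bar W_b=T_{ab}\,dt,\qquad T=I+\ii J,\qquad
J=I_m\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The indices $a,b$ always run from $1$ to $2m$. Let $\Ham$ be a Hamiltonian and write the coupling operators as $L_k=\ii K_{2k-1}-K_{2k}$, where $\Ham$ and the $K_a$ are observables. With identity scattering, the Heisenberg and output equations \cite{HP,Par} read
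\begin{equation}\label{eq:heis}
dX=\Lind(X)\,dt+\sum_a\br{K_a,X}\,d\bar W_a,\qquad
d\bar Y_a=-2\sum_bJ_{ab}K_b\,dt+d\bar W_a,
\end{equation}
where
\[
\Lind(X)=-\ii[X,\Ham]+\tfrac12\sum_k\bigl(L_k^\dagger[X,L_k]+[L_k^\dagger,X]L_k\bigr).
\]

The models to be compared with \eqref{eq:heis} have the state equation
\begin{equation}\label{eq:qsde}
dx=(F_0+Fx)\,dt+\sum_a(G_{0a}+G_ax)\,d\bar W_a,\qquad x(0)=x,
\end{equation}
and the output equation
\begin{equation}\label{eq:out}
d\bar Y=Cx\,dt+d\bar W,\qquad \bar Y(0)=0.
\end{equation}
All coefficients are real and constant. They define linear maps $\F,\G_a:V\to V$ that annihilate $I$ and satisfy, componentwise, $\F x=F_0+Fx$ and $\G_ax=G_{0a}+G_ax$.

Equation \eqref{eq:qsde} is linear in the vector $(I,x_1,\dots,x_s)^T$. Its solution is obtained by applying to this vector the fundamental matrix, which solves a QSDE with bounded coefficients and initial space $\C^{s+1}$ \cite{HP,Par}. Thus, even for unbounded variables, $u(t)$ is defined for each $u\in V$ on the vectors
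\[
\xi=\phi\otimes e(\zeta),\qquad \eta=\psi\otimes e(\zeta'),
\]
where $\phi,\psi\in\D$ and $e(\zeta),e(\zeta')$ are exponential vectors of right-continuous step functions. Products are understood through $N_t(u,v)=\langle u(t)\xi,v(t)\eta\rangle$. The quantum It\^o formula, in its inner product form \cite{HP}, gives
\begin{equation}\label{eq:N}
\begin{split}
\dot N_t(u,v)={}&N_t(\F u,v)+N_t(u,\F v)+\sum_{a,b}T_{ab}N_t(\G_au,\G_bv)\\
&+\sum_aw_a(t)\bigl(N_t(\G_au,v)+N_t(u,\G_av)\bigr).
\end{split}
\end{equation}
Here the dot is the right derivative, $w_{2k-1}=\zeta_k^*+\zeta_k'$ and $w_{2k}=\ii(\zeta_k^*-\zeta_k')$. The commutation relations \emph{hold at time $t$} if
\begin{equation}\label{eq:pres}
N_t(u,v)-N_t(v,u)=\ii N_t(I,\br{u,v})
\end{equation}
for all $u,v\in V$ and all such $\xi,\eta$. When $x(t)$ is bounded and self-adjoint, this is \eqref{eq:ccr} for $x(t)$.

\section{Algebraic Relations and Admissible Noise}

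Standard facts on semisimple Lie algebras are taken from \cite{Jac,Kna}. One of them is \emph{Whitehead's lemma}: a linear map $\mathcal T$ from such an algebra into a finite dimensional module, with $\mathcal T\br{u,v}=u\cdot\mathcal Tv-v\cdot\mathcal Tu$, has the form $\mathcal Tu=u\cdot h$ for some $h$ in the module.

For a linear map $\mathcal T$ with values in $\A$, put
\[
\delta\mathcal T(u,v)=\mathcal T\br{u,v}-\br{\mathcal Tu,v}-\br{u,\mathcal Tv}.
\]
For an antisymmetric tensor $B=\sum_rA_r\otimes A_r'\in\A\otimes\A$, put
\[
\partial B=\sum_r\br{A_r,A_r'},\qquad
q_B(u)=\sum_rA_r\circ\br{A_r',u},\qquad
c_B(u,v)=2\sum_r\br{A_r,u}\circ\br{A_r',v}.
\]
An antisymmetric real $s\times s$ matrix $B$ is identified with $\sum B_{ij}x_i\otimes x_j\in\bigwedge^2\g$. Also, $u\wedge v=u\otimes v-v\otimes u$.

\begin{lemma}\label{le:id}
The following identities hold in $\A$.
\begin{enumerate}
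\item $\Lind=-\ad_\Ham+\frac12\sum_a\ad_{K_a}^2+q_B$, where $B=\sum_{a,b}J_{ab}K_a\otimes K_b$.
\item $\Lind(uv)=\Lind(u)v+u\Lind(v)+\sum_{a,b}T_{ab}\br{K_a,u}\br{K_b,v}$.
\item $\delta\ad_K=0$, $\ \delta(\frac12\ad_K^2)(u,v)=\br{\ad_Ku,\ad_Kv}$, and $\delta q_B=c_B$ for every antisymmetric $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sum_kL_k^\dagger\otimes L_k=\sum T_{ab}K_a\otimes K_b$, the dissipative part of $\Lind(u)$ is
\[
\tfrac{\ii}{2}\sum_{a,b}T_{ab}\bigl(\br{K_a,u}K_b-K_a\br{K_b,u}\bigr).
\]
Inserting $T=I+\ii J$ gives (i). Each $\ad_K$ is a derivation of $\A$. This and the antisymmetry of $B$ give
\begin{align*}
q_B(uv)-q_B(u)v-uq_B(v)
&=\tfrac12\sum_r\bigl([A_r,u]\br{A_r',v}+\br{A_r',u}[v,A_r]\bigr)\\
&=\ii\sum_r\br{A_r,u}\br{A_r',v}.
\end{align*}
The corresponding expression for $\frac12\ad_K^2$ is $\br{K,u}\br{K,v}$, and (ii) follows. Antisymmetrizing in $u,v$ and multiplying by $-\ii$ gives (iii).
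\end{proof}

The problem is to decide when $c_B$ takes values in $V$. Let $\g=\bigoplus_p\g_p$ be the decomposition into simple ideals, and let $B_{pp'}$ be the component of $B$ in $\g_p\otimes\g_{p'}$.

\begin{definition}\label{de:adm}
The ideal $\g_p$ is of \emph{matrix type} if the complex algebra it generates, without adjoining $I$, is $*$-isomorphic to $\C^{n\times n}$ for some $n$, with $\g_p$ corresponding to all traceless Hermitian matrices. Let $P_p$ be the unit of this algebra. The ideal is \emph{full} if $P_p=I$, and \emph{partial} otherwise. A tensor $B\in\bigwedge^2\g$ is \emph{admissible} if
\begin{itemize}
\item[(a)] for $p\ne p'$, $B_{pp'}=0$ unless $uv=0$ for all $u\in\g_p$, $v\in\g_{p'}$;
\item[(b)] $B_{pp}=0$ whenever $\g_p$ is not of matrix type;
\item[(c)] $\partial B_{pp}=0$ whenever $\g_p$ is of partial matrix type.
\end{itemize}
\end{definition}

Concretely, matrix type means that $\D=(\C^n\otimes\D')\oplus\D''$ and that $\g_p$ is spanned by the Gell-Mann matrices on $\C^n$, extended by zero on $\D''$. The ideal is full when $\D''=0$.

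For the next two lemmas, fix a simple ideal $\fa$ of $\g_\C=\g+\ii\g$. It lies in the complexification of one $\g_p$, and this complexification is $\fa$ or $\fa\oplus\fa^\dagger$. Choose a Cartan subalgebra $\mathfrak t$, root vectors $e_\beta$ and positive roots. Let $\theta$ be the highest root and $\rho$ half the sum of the positive roots. Normalize the invariant bilinear form by $(\theta,\theta)=2$, and let $\{y_r\}$ be an orthonormal basis of $\fa$. Define
\[
\Omega=\sum_r\ad_{y_r}\otimes\ad_{y_r},\qquad
\iota(h)=\sum_r\br{y_r,h}\otimes y_r,\qquad
\mathcal X=\{B\in\textstyle\bigwedge^2\fa:\partial B=0\}.
\]
The first lemma collects known facts about $\fa\otimes\fa$; see \cite{Kos} for the antisymmetric part and \cite{LM} for the symmetric part. A proof is included for completeness.

\begin{lemma}\label{le:cas}
\leavevmode
\begin{enumerate}
\item $\Omega$ preserves every submodule of $\fa\otimes\fa$ and is invertible on the symmetric tensors.
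\item $\iota$ is an injective module map into $\bigwedge^2\fa$, and $\Omega B=\frac12\iota(\partial B)$ for $B\in\bigwedge^2\fa$.
\item Every nonzero submodule of $\mathcal X$ contains $e_\theta\wedge e_{\theta-\gamma}$ for a simple root $\gamma$ such that $\theta-\gamma$ is a root. If the submodule is stable under conjugation with respect to a compact real form, then it equals $\mathcal X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $2\Omega$ is the Casimir operator of $\fa\otimes\fa$ minus the scalar $2(\theta,\theta+2\rho)$, so it preserves submodules. An irreducible component has highest weight $\theta+\beta$, where $\beta$ is a root or zero. With $\gamma=\theta-\beta$, the value of $2\Omega$ on that component is
\[
2(\theta,\beta)+(\beta,\beta)-2-2(\gamma,\rho).
\]
This equals $4$ if $\beta=\theta$, and is negative if $(\theta,\beta)\le0$. In the remaining case $(\theta,\beta)=1$, so $\gamma$ is a positive root of the same length as $\beta$. The value is then $(\gamma,\gamma)(1-\langle\rho,\gamma^\vee\rangle)$, which vanishes only if $\gamma$ is simple. For such $\gamma$, the weight space $2\theta-\gamma$ is spanned by $e_\theta\otimes e_{\theta-\gamma}$ and $e_{\theta-\gamma}\otimes e_\theta$. Their sum is a multiple of $e_{-\gamma}\cdot(e_\theta\otimes e_\theta)$, on which $2\Omega=4$. As $\Omega$ commutes with the flip, $\ker\Omega$ is a sum of inequivalent irreducible modules with highest weight vectors $e_\theta\wedge e_{\theta-\gamma}$. In particular $\ker\Omega\subset\bigwedge^2\fa$, which proves (i).

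The pairing of $\iota(h)$ with $w\otimes z$ is $(\br{h,w},z)$, which gives the assertions on $\iota$. The pairing of $\Omega(u\wedge v)$ with $w\otimes z$ is
\[
(\br{u,w},\br{v,z})-(\br{v,w},\br{u,z})=(\br{\br{u,v},w},z).
\]
This proves (ii). Hence $\mathcal X=\ker\Omega$, and the first part of (iii) follows. The roots $\gamma$ that occur satisfy $(\theta,\gamma)=1$. By the extended Dynkin diagrams there is at most one such simple root, except in type $A_l$, $l\ge2$. There one has two, and the corresponding modules are dual to each other. Compact conjugation takes a submodule to one isomorphic to its dual, which completes the proof.
\end{proof}

Write $X\equiv0$ if $X\in V_\C=V+\ii V$. The formula $\mu(u\otimes v)=u\circ v+V_\C$ defines a module map $\mu:\fa\otimes\fa\to\A/V_\C$. Its image $Q$ is finite dimensional.

\begin{lemma}\label{le:mat}
\leavevmode
\begin{enumerate}
\item If $e_\theta^2\equiv0$, then $\g_p$ is compact and $\fa=(\g_p)_\C$.
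\item If $\fa$ acts trivially on $Q$, then $\g_p$ is of matrix type. If $Q=0$, then $\g_p$ is full.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $2\theta$ is not a weight of $V_\C$, one has $e_\theta^2=0$. The kernel of the multiplication map $\fa\otimes\fa\to\A$ is a submodule, so it is stable under inner automorphisms. Hence every long root vector, for every Cartan subalgebra, has square zero.

Let $e,f$ belong to opposite long roots, scaled so that $h=[e,f]$ satisfies $[h,e]=2e$ and $[h,f]=-2f$. Since $e^2=f^2=0$, these relations give $efe=e$ and $fef=f$, and therefore $h^3=h$. Such elements $h$ span the Cartan subalgebra. So $\D$ is a sum of finitely many weight spaces, and every combination of positive root vectors is a nilpotent operator. The Cartan subalgebra and the positive roots were arbitrary. Thus every $\ad$-nilpotent element of $\fa$ is a nilpotent operator.

If $\g_p$ were noncompact, it would contain a nonzero $\ad$-nilpotent element. Its component $u$ in $\fa$ would be nonzero and $\ad$-nilpotent, and would commute with $u^\dagger$. Then $u^\dagger u$ would be symmetric and nilpotent, hence zero, a contradiction. So $\g_p$ is compact, and its complexification is simple.

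(ii) The class of $e_\theta^2$ has nonzero weight, so it vanishes and (i) applies. Let $d=\dim\fa$ and $Z=d^{-1}\sum_ry_r^2$, which commutes with $\fa$. For $u,v\in\fa$, the tensor
\[
\tfrac12(u\otimes v+v\otimes u)-(u,v)\,d^{-1}\sum_ry_r\otimes y_r
\]
has no invariant component. It is therefore annihilated by $\mu$, and its image in $V_\C$ has no $\fa$-invariant component. That image lies in $\fa$, so
\[
uv\in(u,v)Z+\fa .
\]
Put $M=\fa+\C Z$. For $w\in\fa$, one obtains $Zw=d^{-1}\sum_ry_r(y_rw)\in d^{-1}wZ+M$. Since $d>1$, this gives $Zw\in M$. Hence $\fa M\subset M$, and $M$ is the algebra generated by $\g_p$.

The symmetric elements of $M$ satisfy polynomial equations, so they are bounded. Thus $M$ is a finite dimensional $C^*$-algebra, that is, a direct sum of $k$ full matrix algebras. Its commutators span a subspace of codimension $k$. This subspace is $\fa$, whose codimension is at most one. Therefore $k=1$ and $\fa$ consists of the traceless matrices. Finally, if $Q=0$, then $P_p\in V_\C$. As the nonzero projection $P_p$ commutes with $\g$, it equals $I$.
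\end{proof}

\begin{lemma}\label{le:class}
For $B\in\bigwedge^2\g$, the following are equivalent.
\begin{enumerate}
\item $B$ is admissible.
\item $q_B(u)\in V$ for all $u\in\g$.
\item $c_B(u,v)\in V$ for all $u,v\in\g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i) and let $u\in\g_p$. By (a), $q_B(u)=q_{B_{pp}}(u)$. By (b), this is zero unless $\g_p$ is of matrix type. In that case it is a Hermitian $n\times n$ matrix, and $\Tr(v\br{w,u})=\Tr(\br{v,w}u)$ gives
\begin{equation}\label{eq:const}
q_B(u)\in\tfrac1n\Tr(u\,\partial B_{pp})\,P_p+\g_p .
\end{equation}
Now (c) yields (ii). Next, (ii) implies (iii) because $c_B=\delta q_B$.

Assume (iii), and decompose $B$ according to the simple ideals of $\g_\C$.

\emph{Step 1: distinct ideals.} Suppose that $B$ has a nonzero component $B'$ in $\fa\otimes\fa'$, with $\fa\ne\fa'$. The centers are trivial, so $(\ad_u\otimes\ad_v)B'\ne0$ for some $u\in\fa$ and $v\in\fa'$. Multiplication sends this tensor to $\frac12c_B(u,v)\in V_\C$. The $\g_\C$-module $\fa\otimes\fa'$ is irreducible, so all of it is sent into $V_\C$. But $V_\C$ contains no copy of this module. Hence $\fa\fa'=0$.

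This excludes $\fa'=\fa^\dagger$, since $uu^\dagger\neq0$ for $u\ne0$. So $\fa$ and $\fa'$ belong to different real ideals $\g_p$ and $\g_{p'}$. If $\fa^\dagger\ne\fa$, each $u\in\fa$ commutes with $u^\dagger$. Then $\|u^\dagger v\phi\|=\|uv\phi\|$, so $\fa^\dagger\fa'=0$ as well. The same argument applies to the second factor, and gives $\g_p\g_{p'}=0$. This proves (a).

It remains to examine the component of $B$ in each $\bigwedge^2\fa$. It belongs to
\[
\mathcal B=\{B'\in\textstyle\bigwedge^2\fa:\ c_{B'}(u,v)\equiv0\text{ for all }u,v\in\fa\},
\]
which is a submodule because $(B',u,v)\mapsto c_{B'}(u,v)$ is equivariant. Conditions (b) and (c) follow from the next two steps.

\emph{Step 2: if $\mathcal B\not\subset\mathcal X$, then $\g_p$ is of full matrix type.} By Lemma~\ref{le:cas}(i) and (ii), $\mathcal B$ contains a nonzero element of $\iota(\fa)$, and hence all of $\iota(\fa)$. For $h,u\in\fa$, the class of $q_{\iota(h)}(u)$ is $\mu\Omega(h\otimes u)\in Q$. Since $\delta q_{\iota(h)}\equiv0$, Whitehead's lemma gives
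\[
\mu\Omega(h\otimes u)=u\cdot\chi(h)
\]
for a unique $\chi(h)$ in the sum of the nontrivial isotypic components of $Q$. The left side is bilinear and equivariant, so uniqueness makes $\chi$ a module map. Taking $u=h$ yields
\[
\mu\Omega(h\otimes h)=h\cdot\chi(h)=\chi(\br{h,h})=0 .
\]
The tensors $h\otimes h$ span the symmetric tensors, on which $\Omega$ is invertible. Therefore $Q=0$, and Lemma~\ref{le:mat}(ii) applies.

\emph{Step 3: if $0\ne\mathcal B\subset\mathcal X$, then $\g_p$ is of matrix type.} By Lemma~\ref{le:cas}(iii), $\mathcal B$ contains some $B'=e_\theta\wedge e_{\theta-\gamma}$. In particular, $\fa$ has rank at least two. Since $\br{e_\theta,e_\gamma}=0$,
\[
c_{B'}(h,e_\gamma)=-2\theta(h)\,e_\theta\circ\br{e_{\theta-\gamma},e_\gamma},\qquad h\in\mathfrak t .
\]
The last bracket is a nonzero multiple of $e_\theta$, so $e_\theta^2\equiv0$. By Lemma~\ref{le:mat}(i), $\dagger$ is conjugation with respect to the compact form $\g_p$. The defining condition of $\mathcal B$ is stable under $\dagger$. Hence $\mathcal B=\mathcal X$.

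In particular, $h\wedge h'\in\mathcal B$ for all $h,h'\in\mathfrak t$. For arbitrary roots $\beta,\gamma$,
\[
c_{h\wedge h'}(e_\beta,e_\gamma)=2\bigl(\beta(h)\gamma(h')-\beta(h')\gamma(h)\bigr)\,e_\beta\circ e_\gamma ,
\]
and therefore
\begin{equation}\label{eq:roots}
e_\beta\circ e_\gamma\equiv0\qquad(\gamma\ne\pm\beta).
\end{equation}
Applying $\ad_{e_{-\gamma}}$ gives
\[
\br{e_{-\gamma},e_\beta}\circ e_\gamma+e_\beta\circ\br{e_{-\gamma},e_\gamma}\equiv0 .
\]
The first term is zero or is covered by \eqref{eq:roots}, because $\beta-\gamma\ne\pm\gamma$. In an irreducible root system of rank at least two, the roots other than $\pm\beta$ span the whole space. Thus $e_\beta\circ h\equiv0$ for all $h\in\mathfrak t$. Applying $\ad_{e_\beta}$ to this relation gives $e_\beta^2\equiv0$. So zero is the only possible weight of $Q$. Hence $\fa$ acts trivially on $Q$, and Lemma~\ref{le:mat}(ii) applies.
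\end{proof}

\section{Physical Realizability}

The following definition carries that of \cite{two} over to the present variables.

\begin{definition}
Equation \eqref{eq:qsde} is \emph{physically realizable} if there are $\Ham,K_a\in\g$ such that
\begin{equation}\label{eq:real}
\F=\Lind|_V,\qquad \G_a=\ad_{K_a}|_V .
\end{equation}
The system \eqref{eq:qsde}, \eqref{eq:out} is physically realizable if, in addition, $(Cx)_a=-2\sum_bJ_{ab}K_b$.
\end{definition}

To obtain matrix conditions, let $(E_i)_{jk}=f_{ijk}$, so that $\ad_{x_i}x=E_ix$. For admissible $B$, Lemma~\ref{le:class} allows one to define a real vector $F_0^B$ and a real matrix $F^B$ by
\[
q_B(x)=F_0^B+F^Bx .
\]
They are computed by multiplying $n\times n$ matrices within the ideals of matrix type. The other ideals contribute nothing.

\begin{theorem}\label{th:real}
Let $\g$ be semisimple. Equation \eqref{eq:qsde} is physically realizable if and only if there are $\kappa\in\R^{2m\times s}$ and $\alpha\in\R^{1\times s}$ such that
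\begin{enumerate}
\item $G_{0a}=0$ and $G_a=\sum_i\kappa_{ai}E_i$ for every $a$;
\item $B=\kappa^TJ\kappa$ is admissible;
\item $F_0=F_0^B$ and $F=F^B+\frac12\sum_aG_a^2-\sum_i\alpha_iE_i$.
\end{enumerate}
The realization is then unique, with $\Ham=\alpha x$ and $K_a=(\kappa x)_a$. The system with output \eqref{eq:out} is physically realizable if and only if, in addition, $C=-2J\kappa$.
\end{theorem}

\begin{proof}
Condition (i) says that $\G_a=\ad_{K_a}|_V$ with $K_a=(\kappa x)_a$. The tensor $\sum J_{ab}K_a\otimes K_b$ is then $B$. For $\Ham=\alpha x$, Lemma~\ref{le:id}(i) gives
\[
\Lind(x)=\Bigl(\tfrac12\sum_aG_a^2-\sum_i\alpha_iE_i\Bigr)x+q_B(x).
\]
By Lemma~\ref{le:class}, this is affine in $x$ exactly when (ii) holds. In that case it equals $F_0+Fx$ exactly when (iii) holds. The Killing matrix $(\Tr E_iE_j)$ is invertible, so $\kappa$ and $\alpha$ are recovered uniquely by taking traces against the $E_i$. The output condition restates the definition.
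\end{proof}

The matrix $B$ has a direct meaning. Under (i), the noise term of \eqref{eq:qsde} is $\sum_iE_ix\,dZ_i$, where $Z=\kappa^T\bar W$ and
\begin{equation}\label{eq:Z}
[Z_i(t),Z_j(t')]=2\ii B_{ij}\min(t,t').
\end{equation}
Thus admissibility specifies how far the driving noises may fail to commute.

\begin{example}
Take $\g\cong su(3)$ and one field, so that $B=K_1\wedge K_2$. For the Gell-Mann matrices on $\C^3$, every pair $K_1,K_2\in\g$ is allowed. For the same matrices extended by zero to $\C^3\oplus\C$, exactly the commuting pairs are allowed. For the adjoint representation on $\C^8$, exactly the linearly dependent pairs are allowed. The structure constants are the same in all three cases.
\end{example}

\section{Preservation of Commutation Relations}

Two lemmas connect the algebra with the dynamics. They use only that $V$ is a finite dimensional real space of observables that contains $I$ and is closed under $\br{\cdot,\cdot}$. The second is a version of the homomorphism property of quantum diffusions \cite{Eva}.

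\begin{lemma}\label{le:nec}
If \eqref{eq:pres} holds on an interval $[0,\varepsilon)$, $\varepsilon>0$, then, for $u,v\in V$,
\begin{equation}\label{eq:struct}
\delta\G_a=0,\qquad
\delta\Bigl(\F-\tfrac12\sum_a\G_a^2\Bigr)(u,v)=2\sum_{a,b}J_{ab}\,(\G_au)\circ(\G_bv).
\end{equation}
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:pres} at $t=0$ using \eqref{eq:N}. One has $N_0(u,v)=\langle\phi,uv\psi\rangle\langle e(\zeta),e(\zeta')\rangle$, where the last factor is nonzero and $\phi,\psi$ are arbitrary. Hence
\[
\delta\F(u,v)+\sum_aw_a(0)\,\delta\G_a(u,v)
=\sum_a\br{\G_au,\G_av}+2\sum_{a,b}J_{ab}\,(\G_au)\circ(\G_bv).
\]
The vector $w(0)$ ranges over $\C^{2m}$, so $\delta\G_a=0$. Consequently $\delta(\frac12\G_a^2)(u,v)=\br{\G_au,\G_av}$, which gives the second equation.
\end{proof}

\begin{lemma}\label{le:suf}
Suppose that \eqref{eq:real} holds for some observables $\Ham,K_a$, not necessarily in $V$. If $\sum_r\lambda_ru_rv_r=0$ with $u_r,v_r\in V$ and $\lambda_r\in\C$, then $\sum_r\lambda_rN_t(u_r,v_r)=0$ for all $t\ge0$. In particular, \eqref{eq:pres} holds and $N_t(u,I)=N_t(I,u)$.
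\end{lemma}

\begin{proof}
Let $V_2$ be the complex span of the products $uv$ with $u,v\in V$. It is finite dimensional and invariant under each $\ad_{K_a}$. By Lemma~\ref{le:id}(ii), it is invariant under $\Lind$. So the linear differential equation
\[
\dot n_t(X)=n_t\Bigl(\Lind(X)+\sum_aw_a(t)\br{K_a,X}\Bigr),\qquad n_0(X)=\langle\xi,X\eta\rangle,
\]
defines linear functionals $n_t$ on $V_2$. By Lemma~\ref{le:id}(ii) again, $(u,v)\mapsto n_t(uv)$ solves \eqref{eq:N} with initial value $N_0$. Uniqueness gives $N_t(u,v)=n_t(uv)$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:main}
Let the system variables span a semisimple Lie algebra. For equation \eqref{eq:qsde}, the following are equivalent.
\begin{enumerate}
\item The commutation relations hold for all $t\ge0$.
\item The commutation relations hold on some interval $[0,\varepsilon)$, $\varepsilon>0$.
\item The three conditions of Theorem~\ref{th:real} hold; that is, \eqref{eq:qsde} is physically realizable.
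\item Equation \eqref{eq:real} holds for some observables $\Ham,K_a$, not necessarily linear in $x$.
\end{enumerate}
In this case every polynomial relation of degree at most two among the variables is preserved. If the system is finite-level, then $x(t)=U(t)^\dagger xU(t)$ with $U(t)$ unitary.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (iii) implies (iv). Lemma~\ref{le:suf} shows that (iv) implies (i), together with the assertion on relations of degree at most two.

Assume (ii). By \eqref{eq:struct} and Whitehead's lemma for the module $V$, one has $\G_a=\ad_{K_a}|_V$ with $K_a\in V$. Dropping a multiple of $I$, take $K_a\in\g$, and put $B=\sum J_{ab}K_a\otimes K_b$. The second equation in \eqref{eq:struct} becomes
\[
\delta\Bigl(\F-\tfrac12\sum_a\G_a^2\Bigr)=c_B .
\]
Its left side takes values in $V$. By Lemma~\ref{le:class}, $B$ is admissible and $q_B$ maps $V$ into $V$. The map $\F-\frac12\sum_a\G_a^2-q_B$ therefore takes values in $V$, vanishes at $I$, and is annihilated by $\delta$. By Whitehead's lemma it equals $-\ad_\Ham$ for some $\Ham\in\g$. Lemma~\ref{le:id}(i) now gives \eqref{eq:real}, which proves (iii).

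For a finite-level system, $\Ham$ and the $L_k$ are bounded, so they generate a unitary evolution $U(t)$ \cite{HP}. By \eqref{eq:heis} and \eqref{eq:real}, $U(t)^\dagger xU(t)$ solves \eqref{eq:qsde}. It equals $x(t)$ by uniqueness.
\end{proof}

For finite-level systems, semisimplicity is exactly the hypothesis needed. Suppose that $I,x_1,\dots,x_s$ are linearly independent Hermitian matrices satisfying \eqref{eq:ccr}, and that $\g$ is not semisimple. The form $\Tr(uv)$ is positive definite and invariant, so $\g=\mathfrak z\oplus\br{\g,\g}$ with center $\mathfrak z\ne0$. Take $\G_a=0$, and let $\F$ be the identity on $\mathfrak z$ and zero on $\br{\g,\g}$. The commutation relations are preserved. However, $u(t)=e^tu$ for $u\in\mathfrak z$, which no unitary evolution can produce.

Realizability with outputs can also be expressed by commutation relations alone, using the nondemolition property familiar from quantum filtering \cite{BHJ}.

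\begin{theorem}
Let $\g$ be semisimple. The system \eqref{eq:qsde}, \eqref{eq:out} is physically realizable if and only if, for all $t\ge0$, the commutation relations hold and $[x_i(t),\bar Y_a(t)]=0$ for all $i,a$, with products understood as in \eqref{eq:pres}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, either side implies \eqref{eq:real} with $K_a\in\g$. Fix $a$ and put $R=(Cx)_a+2\sum_bJ_{ab}K_b\in\g$. Formula \eqref{eq:N} also holds with the outputs adjoined to the variables. By Lemma~\ref{le:suf}, $\Delta_t(u)=N_t(u,\bar Y_a)-N_t(\bar Y_a,u)$ then satisfies
\[
\dot\Delta_t(u)=\Delta_t(\F u)+\sum_bw_b(t)\Delta_t(\G_bu)-\ii N_t(I,\br{R,u}),\qquad \Delta_0=0,
\]
for $u\in V$. In particular, $\Delta_t(I)=0$. If $R=0$, then $\Delta_t=0$ for all $t$. Conversely, if $\Delta_t$ always vanishes on $\g$, the equation at $t=0$ shows that $R$ is central in $\g$. Hence $R=0$.
\end{proof}

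Consider now finitely many particles with spins $j_p>0$, on $\D=\bigotimes_p\C^{2j_p+1}$. Let the block $x^{(p)}$ of $x$ be twice the angular momentum of particle $p$, so that its structure constants are $2\epsilon_{ijk}$. Put $\Theta(\beta)_{ij}=\sum_k\epsilon_{ijk}\beta_k$.

\begin{corollary}
For this spin system, \eqref{eq:qsde} preserves the commutation relations if and only if $G_{0a}=0$, the matrices $F$ and $G_a$ are block diagonal, their blocks satisfy
\[
G_a^{(p)}+G_a^{(p)T}=0,\qquad
\Theta(F_0^{(p)})=\sum_{a,b}J_{ab}G_a^{(p)}G_b^{(p)T},\qquad
F^{(p)}+F^{(p)T}+\sum_aG_a^{(p)}G_a^{(p)T}=0,
\]
and
\begin{equation}\label{eq:kron}
\sum_{a,b}J_{ab}\,G_a^{(p)}\otimes G_b^{(p')}=0\qquad\text{unless $p=p'$ and $j_p=1/2$.}
\end{equation}
\end{corollary}

\begin{proof}
The span of the $E_i$ consists of the block diagonal antisymmetric matrices, and $G_a^{(p)}=2\Theta(\kappa_a^{(p)})$, where $\kappa_a^{(p)}$ is block $p$ of row $a$ of $\kappa$. The ideal $\g_p$ is of matrix type exactly when $j_p=1/2$, and it is then full. No product $\g_p\g_{p'}$ vanishes. Thus admissibility is \eqref{eq:kron}. For admissible $B$, the Pauli anticommutation relations give $q_B(x_k^{(p)})=2\sum_{i,j}(B_{pp})_{ij}\epsilon_{ijk}I$, both sides being zero if $j_p>1/2$. Therefore $F^B=0$, and block $p$ of $F_0^B$ is sent by $\Theta$ to $4B_{pp}=\sum J_{ab}G_a^{(p)}G_b^{(p)T}$. The result follows from Theorems~\ref{th:real} and~\ref{th:main}.
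\end{proof}

For one spin-$1/2$ particle and one field, \eqref{eq:kron} is vacuous and one recovers \cite[Theorem~2]{two}. In general, the classification restricts the noise and the constant drift as follows.

\begin{corollary}
Let $\g$ be semisimple, and suppose that \eqref{eq:qsde} preserves the commutation relations.
\begin{enumerate}
\item If $\g$ is simple and not of matrix type, then $F_0=0$ and the driving noises $Z_i$ commute at all times.
\item The constant part of $\F$ vanishes on every simple ideal that is not of full matrix type. It is nonzero on at most $m$ simple ideals.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), admissibility means $B=0$, so \eqref{eq:Z} and Theorem~\ref{th:real}(iii) apply. The first part of (ii) follows from \eqref{eq:const} and admissibility. If $\g_p$ is full, it generates $I$, so $\g_p\g_{p'}\ne0$ and $B_{pp'}=0$ for all $p'\ne p$. Each ideal with nonzero constant drift therefore contributes a direct summand $B_{pp}\neq0$ to $B$, of rank at least two. But $B=\kappa^TJ\kappa$ has rank at most $2m$.
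\end{proof}

Part (i) covers every spin $j\ge1$, every noncompact simple algebra such as $su(1,1)$, and every compact simple algebra not isomorphic to some $su(n)$. Such systems are driven by classical Brownian motion only. In the finite-level case their evolutions are essentially commutative in the sense of \cite{KM}.

Finally, oscillator variables may be added. Let $z_1,\dots,z_{2\ell}$ be observables commuting with $\g$, such that $\br{z_j,z_k}=\omega_{jk}I$ with $\omega$ nonsingular. The Weyl algebra is central simple, so the unital algebra generated by $x$ and $z$ is the tensor product of those generated by each. Identify real polynomials in $z$ with their symmetrically ordered observables, and let $\Pol_d$ denote the homogeneous polynomials of degree $d$. Then $\br{P,z_j}=D_jP$, where $D_j=\sum_k\omega_{kj}\,\partial/\partial z_k$. The product $\circ$ agrees with the product of polynomials when one factor has degree at most one.

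Consider \eqref{eq:qsde} for the joint vector $(x,z)$, with $V'=V\oplus\Pol_1$ in place of $V$. This class includes the state equations in \cite{mixed}. For $\g=0$ it includes linear systems with nonsingular commutation matrix \cite{JNP} and the quadratically coupled systems of \cite{VP}. Recovering Hamiltonians and couplings as potentials, as is done below, is also the approach of \cite{EWP}.

\begin{theorem}
Let $\g$ be semisimple and $\omega$ nonsingular. The joint equation preserves the commutation relations of $V'$ if and only if \eqref{eq:real} holds on $V'$ with
\[
K_a=K_a^0+K_a^1+K_a^2\in\g\oplus\Pol_1\oplus\Pol_2,\qquad
\Ham\in\g+\operatorname{span}(\g\Pol_1)+\Pol_1+\Pol_2+\Pol_3 ,
\]
where the superscripts label components. Put $K_a'=K_a^1+K_a^2$. Given $K_a$ of this form occur in such an equation if and only if
\begin{enumerate}
\item $B^0=\sum J_{ab}K_a^0\otimes K_b^0$ is admissible;
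\item $\sum J_{ab}K_a^0\otimes K_b^2=0$;
\item the polynomials $\sum J_{ab}(D_jK_a')(D_kK_b')$ are constant for all $j,k$.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $\mathcal T:V'\to V'$ satisfy $\mathcal TI=0$ and $\delta\mathcal T=0$. By Whitehead's lemma, subtracting $\ad_{K^0}$ for some $K^0\in\g$ makes $\mathcal T$ vanish on $\g$. Each $\mathcal Tz_j$ then commutes with $\g$, so it is a polynomial of degree at most one. Moreover, $D_k\mathcal Tz_j=D_j\mathcal Tz_k$. Hence $\mathcal Tz_j=D_jK'$ for some $K'\in\Pol_1\oplus\Pol_2$. Thus every such map is $\ad_K$ with $K\in\g\oplus\Pol_1\oplus\Pol_2$.

Suppose that the relations are preserved. By Lemma~\ref{le:nec}, $\G_a=\ad_{K_a}|_{V'}$ with $K_a$ as stated, and $\delta(\F-\frac12\sum\G_a^2)=c_B$ with $B=\sum J_{ab}K_a\otimes K_b$. For $u,v\in\g$, this gives $c_{B^0}(u,v)\in V$, which is (i) by Lemma~\ref{le:class}. For the pair $u\in\g$ and $z_j$, the component in $\g\otimes\Pol_1$ gives $\sum J_{ab}\br{K_a^0,u}\otimes D_jK_b^2=0$. As $u$ and $j$ are arbitrary, (ii) follows. For the pair $z_j,z_k$, the left side is a scalar, which gives (iii).

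Now let the $K_a$ satisfy (i)--(iii). Put $\Ham_1=\sum J_{ab}K_a^1K_b^0$, and define the polynomials $M_j=\sum J_{ab}K_a'D_jK_b'$. By (ii),
\[
q_B(u)=q_{B^0}(u)+\br{\Ham_1,u}\quad(u\in\g),\qquad q_B(z_j)\in M_j+\g .
\]
By (iii), $D_kM_j-D_jM_k$ is constant. The terms of degrees two and three in $M_j$ are therefore $D_j\Ham_2$ for a single $\Ham_2\in\Pol_3\oplus\Pol_4$. By Euler's identity, the quartic part of $\Ham_2$ is the polynomial $\frac12\sum J_{ab}K_a^2K_b^2=0$. Using (i), it follows that $q_B-\ad_{\Ham_1+\Ham_2}$ maps $V'$ into itself. So does the Lindblad operator $\Lind_0$ with Hamiltonian $\Ham_1+\Ham_2$. By Lemma~\ref{le:suf}, it defines an equation that preserves the relations.

If $\F$ is any drift that preserves the relations with the same $\G_a$, then $\delta(\F-\Lind_0)=0$ by Lemma~\ref{le:nec}. By the first paragraph, passing from $\Lind_0$ to $\F$ changes the Hamiltonian by an element of $\g\oplus\Pol_1\oplus\Pol_2$. This gives \eqref{eq:real} with $\Ham$ as stated. Conversely, \eqref{eq:real} implies preservation by Lemma~\ref{le:suf}.
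\end{proof}

\section{Conclusions}

For time-invariant bilinear QSDEs without scattering terms, whose variables span a semisimple Lie algebra, preservation of the commutation relations is equivalent to physical realizability. All such equations were determined, for every representation and any finite number of fields. The permitted noise depends on the representation only through which simple ideals act as full or partial $n$-level systems, and which pairs of ideals have zero product. Explicit conditions were obtained for any number of particles of arbitrary spins, and for systems containing oscillators. Equations with counting processes, and unitary propagators for unbounded variables, are left for further study.

\end{document}
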